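# Quadratically Convergent Newton-Type Methods for Tame Constraint Sets without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $f(x)$ subject to $G(x)\in K$, where $f$ and $G$ have Lipschitz second derivatives and $K$ is closed and tame (for instance semialgebraic), but need not be polyhedral or convex. Given a decomposition of $K$ into smooth pieces and a sufficiently large penalty parameter, we construct a local method whose primal iterates converge Q-quadratically. The only assumption on the solution is quadratic growth of the exact penalty function, which follows from second-order sufficiency. This extends a theorem of Izmailov and Solodov to semidefinite, rank, and matrix complementarity constraints, without constraint qualifications or strict complementarity. Tameness cannot be dropped: for a certain convex set in $\mathbf R^3$, no deterministic second-order method can guarantee an order above $3/2$. For semialgebraic $K$, a variant that also minimizes a model problem globally converges R-quadratically, uniformly over all problems with given dimensions and given growth and smoothness bounds.

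**Key words.** degenerate constraints, Newton method, semidefinite programming, o-minimal structure, error bound

**AMS subject classifications.** 90C30, 90C22, 65K05, 14P10

## 1. Introduction

The subject of this paper is the problem

$$
\text{minimize } f(x)\quad\text{subject to } G(x)\in K, \tag{1.1}
$$

where $f:\mathbf R^n\to\mathbf R$, $G:\mathbf R^n\to\mathbf R^m$, and $K\subset\mathbf R^m$ is closed. Fix a feasible point $\bar x$ and put $\bar z=G(\bar x)$. Throughout, $f$ and $G$ have second derivatives around $\bar x$ that are continuous at $\bar x$. Quadratic rates also require these derivatives to be locally Lipschitz. Vector norms are Euclidean.

Let $L(x,y)=f(x)+\langle y,G(x)\rangle$. A *multiplier* is a vector $y$ such that $\nabla_xL(\bar x,y)=0$ and $\langle y,z-\bar z\rangle\le C\|z-\bar z\|^2$ for some $C$ and all $z\in K$. For convex $K$ this is the usual notion. The second-order sufficient condition (SOSC) for $y$ is

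$$
\langle\nabla^2_{xx}L(\bar x,y)\xi,\xi\rangle+\omega_y(G'(\bar x)\xi)>0\quad\forall\,\xi\ne0, \tag{1.2}
$$

where

$$
\omega_y(w)=\liminf_{t\downarrow0,\ w'\to w,\ \bar z+tw'\in K}\frac{-2\langle y,w'\rangle}{t},
$$

with the value $+\infty$ if $w$ is not tangent to $K$. For convex $K$, the second term in (1.2) is nonnegative. It is infinite unless $\xi$ is *critical*, meaning that $G'(\bar x)\xi$ is tangent to $K$ and $\langle f'(\bar x),\xi\rangle=0$. For equality and inequality constraints, (1.2) is the classical SOSC.

We work with a weaker assumption: for some $\alpha,\beta>0$ and all $x$ near $\bar x$,

$$
f(x)+\beta\operatorname{dist}(G(x),K)\ge f(\bar x)+\alpha\|x-\bar x\|^2. \tag{1.3}
$$

SOSC implies (1.3) for every $\beta>\|y\|$; see Proposition 4.1.

For equality and inequality constraints, Izmailov and Solodov [15, Theorems 2.4 and 3.3] obtained local quadratic convergence from SOSC alone. The same is now known for stabilized sequential quadratic programming (SQP) [11], and a corrected version of that method is Q-quadratic in the primal variables [26]. These results rest on a Lipschitzian error bound for the optimality system. If $K$ is not polyhedral, SOSC does not imply such a bound, even for a $2\times2$ semidefinite constraint (Example 4.1). The quadratic convergence theorems that we know for semidefinite constraints all require some further regularity.

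We show that polyhedrality can be replaced by tameness. A set or mapping is *tame* if it is definable in a fixed o-minimal structure on the real field [7]. The reader may take this to mean semialgebraic. The functions $f$ and $G$ need not be tame. Our main result, Theorem 3.4, gives primal Q-quadratic convergence under (1.3) for every closed tame $K$. The algorithm takes as input a primal starting point, the number $\beta$, and a decomposition of $K$ into smooth pieces. Such a decomposition always exists, and it is explicit for the standard cones. The central step is an error bound with exponent $1/2$ that holds for all tame sets. It is strong enough to identify the piece of $K$ containing $\bar z$.

Section 2 describes the step for equality constraints. Section 3 proves the error bound and the main theorem, and section 4 applies them to particular sets. Section 5 shows that the quadratic rate is lost for general convex sets. Section 6 makes the rate uniform near degeneracy when $K$ is semialgebraic. Section 7 discusses related work.

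## 2. Equality-constrained problems

Consider first the constraint $F(x)=0$, where $F:\mathbf R^n\to\mathbf R^m$ is as smooth as $G$ and $F(\bar x)=0$. Condition (1.3) becomes

$$
f(x)+\beta\|F(x)\|\ge f(\bar x)+\alpha\|x-\bar x\|^2\quad\text{for $x$ near $\bar x$}. \tag{2.1}
$$

Suppose that $r=\operatorname{rank}F'(\bar x)$ is known. Let $J=J(x)$ be obtained from the singular-value decomposition of $F'(x)$ by keeping the $r$ largest singular values. Writing $E$ for the identity and $\dagger$ for the pseudoinverse, put

$$
P=E-J^\dagger J,\quad \Pi=E-JJ^\dagger,\quad \lambda=-(J^\dagger)^{\mathrm T}f'(x),\quad H=f''(x)+\sum_i\lambda_iF_i''(x).
$$

The step $d_r(x)$ solves the linear least-squares problem

$$
\min_d\ \|F(x)+F'(x)d\|^2+\|P(f'(x)+Hd)\|^2+\|\Pi(F'(x)+F''(x)[d])P\|_{\mathrm F}^2, \tag{2.2}
$$

where the last norm is the Frobenius norm. The three terms linearize feasibility, stationarity, and the condition $\operatorname{rank}F'=r$. The projector $\Pi$ comes from [15]. Adding a rank condition to a singular system is the idea behind defining systems and deflation [9, 17, 20].

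**Proposition 2.1.** *Let (2.1) hold, let $r=\operatorname{rank}F'(\bar x)$, and write $e=\|x-\bar x\|$.*

(a) *As $x\to\bar x$, the matrix of (2.2) tends to an injective matrix, and $x+d_r(x)-\bar x=o(e)$. Moreover, $\lambda=\bar\lambda+O(e)$, where $\bar\lambda$ is the multiplier of least norm.*

(b) *Let $M\ge2$ bound $n$, $m$, $\beta$, $1/\alpha$, and $\|F'(\bar x)^\dagger\|$. Suppose that, on the ball $e\le1/M$, it also bounds the first two derivatives of $f$ and $F$ and the Lipschitz constants of $f''$ and $F''$. Then, for an absolute constant $p$, problem (2.2) has a unique solution and*

$$
\|x+d_r(x)-\bar x\|\le M^pe^2\quad\text{whenever } e\le M^{-p}.
$$

*Proof.* We start with (b). Each constant hidden in $O(\cdot)$ below is bounded by a fixed power of $M$. Bars denote values at $\bar x$, and $A=F'(\bar x)$. Write the objective of (2.2) as $\|\mathcal Ad+b\|^2$.

For small $e$, the matrix $J$ has rank $r$, and

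$$
\|J-A\|\le2\|F'(x)-A\|,\qquad \|J^\dagger\|\le2\|A^\dagger\|.
$$

Matrices of equal rank satisfy $\|J^\dagger-A^\dagger\|\le2\|J^\dagger\|\|A^\dagger\|\|J-A\|$ [24]. Hence $P$, $\Pi$, $\lambda$, and $\mathcal A$ differ by $O(e)$ from their values at $\bar x$.

Let $\xi\in\ker A$. Applying (2.1) along $\pm\xi$ gives $\langle f'(\bar x),\xi\rangle=0$. Thus $f'(\bar x)+A^{\mathrm T}\bar\lambda=0$. Applying (2.1) along the curve $\bar x+t\xi-\frac12t^2A^\dagger F''(\bar x)[\xi,\xi]$ gives

$$
\langle\bar H\xi,\xi\rangle+\beta\|\bar\Pi F''(\bar x)[\xi,\xi]\|\ge2\alpha\|\xi\|^2.
$$

Since $\bar P\xi=\xi$, it follows that $(1+\beta)\|\bar{\mathcal A}\xi\|\ge2\alpha\|\xi\|$. For arbitrary $d$, we also have

$$
\|d-\bar Pd\|\le M\|Ad\|\le M\|\bar{\mathcal A}d\|.
$$

Taking $\xi=\bar Pd$ and combining the two inequalities, we obtain $\|d\|=O(\|\bar{\mathcal A}d\|)$. Consequently $\mathcal A$ is injective and $\|\mathcal A^\dagger\|=O(1)$ for small $e$.

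Now put $h=\bar x-x$. We have $PF'(x)^{\mathrm T}\lambda=0$, $A\bar P=0$, and $\bar\Pi A=0$. By Taylor's formula, the three blocks of $\mathcal Ah+b$ are therefore

$$
\begin{aligned}
F(x)+F'(x)h&=O(e^2),\\
P(f'(x)+Hh)&=P(f'(\bar x)+A^{\mathrm T}\lambda)+O(e^2)=(P-\bar P)A^{\mathrm T}(\lambda-\bar\lambda)+O(e^2),\\
\Pi(F'(x)+F''(x)[h])P&=\Pi AP+O(e^2)=(\Pi-\bar\Pi)A(P-\bar P)+O(e^2).
\end{aligned}
$$

All three are $O(e^2)$, so $d_r(x)-h=-\mathcal A^\dagger(\mathcal Ah+b)=O(e^2)$.

In case (a), the first derivatives are still locally Lipschitz, so the estimates for $P$, $\Pi$, and $\lambda$ remain valid. We have $\mathcal A\to\bar{\mathcal A}$, and the Taylor remainders are $o(e)$. The same argument applies. □

## 3. Tame constraint sets

We use the following standard facts; see [7].

- Sets given by first-order formulas in tame sets are tame, and tame set-valued mappings have tame selections.
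- A point in the closure of a tame set is the limit, as $t\downarrow0$, of a tame curve in that set (curve selection).
- A tame function on $(0,1)$ is $C^1$ and monotone on some interval $(0,t_0)$.
- The points near which a nonempty tame set is not a $C^4$ submanifold form a tame subset of smaller dimension.

### 3.1. Filtrations and an error bound

A *smooth filtration* of $K$ consists of closed tame sets

$$
\emptyset=K_{-1}\subset K_0\subset\dots\subset K_q=K
$$

and tame mappings $\pi_j:\mathbf R^m\to K_j$, $0\le j\le q$, with two properties:

1. The *stratum* $S_j=K_j\setminus K_{j-1}$ is a $C^2$ submanifold near each of its points.
2. The mapping $\pi_j$ is $C^3$ on a neighborhood of $S_j$ and is the identity on $S_j$.

For $z\in K$, let $T(z)$ be the tangent space at $z$ to the stratum containing $z$. The model example is the semidefinite cone filtered by rank.

**Proposition 3.1.** *Every nonempty closed tame set has a smooth filtration with $q\le m$.*

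*Proof.* Starting from $K$, pass repeatedly to the set of points near which the current set is not a $C^4$ submanifold. These sets are closed and tame, and their dimensions decrease. Number them in reverse order, and let $\pi_j$ be a tame selection of nearest points in $K_j$. Near a point of $S_j$, this is the projection onto a $C^4$ manifold, which is $C^3$ [19]. □

From now on a smooth filtration is fixed. The next proof differentiates along a tame curve in a stratum, a technique familiar from [5]. Drusvyatskiy and Ioffe [8] showed that quadratic growth of a semialgebraic function implies strong subregularity of its subdifferential. Here the point may be infeasible, and the data need not be tame.

**Proposition 3.2.** *Let $K$ be closed and tame, and let (1.3) hold. There is $C>0$ such that*

$$
\|x-\bar x\|^2\le C\left(\|\nabla_xL(x,y)\|^2+\|G(x)-z\|\right) \tag{3.1}
$$

*for all $x$ near $\bar x$, all $z\in K$, and all $y\in T(z)^\perp$ with $\|y\|\le\beta$.*

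*Proof.* Let $\bar x=0$, and write $u=\nabla_xL(x,y)$ and $v=G(x)-z$.

Suppose first that $f$ and $G$ are polynomials. The tuples $(x,z,y,s)$ with

$$
0<\|x\|\le s\le1,\quad z\in K,\quad y\in T(z)^\perp,\quad \|y\|\le\beta,\quad \|u\|^2+\|v\|\le s\|x\|^2
$$

form a bounded tame set. If the assertion fails, this set has points with $s$ arbitrarily small. Curve selection then gives a tame curve in the set with $s(t)\to0$ as $t\downarrow0$.

Shorten the curve so that it is $C^1$, the point $z(t)$ stays in one stratum, and every coordinate of $x(t)$, $u(t)$, and $v(t)$ is monotone. These coordinates tend to zero as $t\downarrow0$, so their absolute values are nondecreasing. Since $\dot z\in T(z)$, we have $\langle y,\dot z\rangle=0$, and hence

$$
\frac{d}{dt}f(x)=\langle u,\dot x\rangle-\langle y,G'(x)\dot x\rangle=\langle u,\dot x\rangle-\langle y,\dot v\rangle.
$$

Integration over $(0,t)$ gives, by monotonicity,

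$$
f(x(t))-f(0)\le\sum_i|u_i(t)||x_i(t)|+\beta\sum_i|v_i(t)|.
$$

Also $\operatorname{dist}(G(x),K)\le\|v\|$. For small $t$, condition (1.3) now yields

$$
\alpha\|x\|^2\le\|u\|\|x\|+\beta(1+\sqrt m)\|v\|\le\left(\sqrt s+\beta(1+\sqrt m)s\right)\|x\|^2.
$$

This is impossible, because $x\ne0$ and $s\to0$.

In the general case, replace $f$ and $G$ by their second-order Taylor polynomials at $0$. These satisfy (1.3) with $\alpha/2$, so (3.1) holds for them. The replacement changes $u$ by $o(\|x\|)$, uniformly for $\|y\|\le\beta$, and changes $v$ by $o(\|x\|^2)$. Both errors can be absorbed into the left-hand side of (3.1). □

### 3.2. Identification and the algorithm

Put $z_j(x)=\pi_j(G(x))$ and $F_j(x)=G(x)-z_j(x)$, and define

$$
\delta(x)=\min_{0\le j\le q}\Big(\|F_j(x)\|+\min\big\{\|\nabla_xL(x,y)\| : y\in T(z_j(x))^\perp,\ \|y\|\le\beta\big\}\Big).
$$

Computing $\delta(x)$ takes $q+1$ linear least-squares problems over a ball. As in [10, 15], we compare computed quantities with a threshold $\theta>0$:

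$$
j=\min\{i:\|F_i(x)\|\le\theta\},\qquad r=\text{the number of singular values of $F_j'(x)$ above $\theta$}. \tag{3.2}
$$

Let $S_{\bar\jmath}$ be the stratum containing $\bar z$. Near $\bar x$, the mapping $F_{\bar\jmath}$ has the smoothness assumed of $G$, and $F_{\bar\jmath}(\bar x)=0$. Let $\bar r=\operatorname{rank}F_{\bar\jmath}'(\bar x)$.

**Proposition 3.3.** *Under the assumptions of Proposition 3.2, $\delta(\bar x)=0$. For all $x\ne\bar x$ near $\bar x$, we have $\delta(x)>0$, and (3.2) with $\theta=\delta(x)^{1/3}$ gives $(j,r)=(\bar\jmath,\bar r)$.*

*Proof.* Let $Q$ be the orthogonal projector onto $T(\bar z)^\perp$. Since $S_{\bar\jmath}\subset K$,

$$
\operatorname{dist}(G(\bar x+t\xi),K)\le t\|QG'(\bar x)\xi\|+o(t)\quad\text{as } t\downarrow0.
$$

By (1.3), the convex function $\xi\mapsto\langle f'(\bar x),\xi\rangle+\beta\|QG'(\bar x)\xi\|$ is minimal at $0$. Hence there is $\bar y\in T(\bar z)^\perp$ with $\|\bar y\|\le\beta$ and $\nabla_xL(\bar x,\bar y)=0$. In particular, $\delta(\bar x)=0$.

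As $x\to\bar x$, the point $z_{\bar\jmath}(x)$ tends to $\bar z$. It eventually lies in $S_{\bar\jmath}$, because $K_{\bar\jmath-1}$ is closed. The projection of $\bar y$ onto $T(z_{\bar\jmath}(x))^\perp$ then tends to $\bar y$ and has norm at most $\beta$. Thus $\delta(x)\to0$.

Let $e=\|x-\bar x\|$. Proposition 3.2 gives $e^2\le C\delta(x)$. Therefore $\theta\to0$ and $e/\theta\to0$.

For $i<\bar\jmath$, the quantity $\|F_i(x)\|\ge\operatorname{dist}(G(x),K_{\bar\jmath-1})$ stays away from zero, whereas $\|F_{\bar\jmath}(x)\|=O(e)$. Similarly, $\bar r$ singular values of $F'_{\bar\jmath}(x)$ stay away from zero, and the others are $O(e)$. In both cases $\theta$ separates the two groups. □

**Algorithm 3.1.** *Input:* a smooth filtration of $K$, a number $\beta>0$, and a point $x^0$.

*Identification.* If $\delta(x^0)=0$, stop. Otherwise compute $(j,r)$ from (3.2) with $x=x^0$ and $\theta=\delta(x^0)^{1/3}$.

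*Iteration.* For $k=0,1,\dots$, set $x^{k+1}=x^k+d_r(x^k)$, where $d_r$ is given by (2.2) with $F=F_j$.

**Theorem 3.4.** *Let $K$ be a closed tame set with a given smooth filtration. Let the feasible point $\bar x$ satisfy (1.3) with the number $\beta$ used in Algorithm 3.1. Then, for every $x^0$ sufficiently close to $\bar x$, the algorithm is well defined, and it either stops at $x^0=\bar x$ or has the following properties.*

(a) *The sequence $\{x^k\}$ converges to $\bar x$ Q-superlinearly.*

(b) *If $f''$ and $G''$ are Lipschitz near $\bar x$, then $\|x^{k+1}-\bar x\|\le C\|x^k-\bar x\|^2$ for all $k$, with $C$ independent of $x^0$.*

(c) *The matrices of the subproblems (2.2) have full column rank and bounded condition numbers.*

*Proof.* By Proposition 3.3, the algorithm stops only if $x^0=\bar x$, and otherwise selects $(\bar\jmath,\bar r)$. Since $\pi_{\bar\jmath}$ takes values in $K$, we have $\|F_{\bar\jmath}(x)\|\ge\operatorname{dist}(G(x),K)$. So (1.3) implies (2.1) for $F=F_{\bar\jmath}$.

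By Proposition 2.1(a), the iteration at least halves the distance to $\bar x$ on a sufficiently small ball. The iterates stay in this ball and converge to $\bar x$. All three assertions now follow from Proposition 2.1. □

*Remark 3.1.* The equations $F_{\bar\jmath}(x)=0$ are usually redundant. This does no harm, because section 2 needs no constraint qualification. By Proposition 2.1(a), the vectors $\lambda(x^k)$ approximate a multiplier of this reduced problem with error $O(\|x^k-\bar x\|)$.

## 4. Application to semidefinite and complementarity constraints

We first check that SOSC implies (1.3). Results of this type are standard [4, 6], and we include the short proof. The multiplier may depend on the direction.

**Proposition 4.1.** *Let $K$ be closed. Suppose that for each $\xi\ne0$ the inequality in (1.2) holds with some multiplier $y$ such that $\|y\|<\beta$. Then (1.3) holds for some $\alpha>0$.*

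*Proof.* Otherwise there are points $x_k=\bar x+t_k\xi_k$, with $t_k\downarrow0$ and unit vectors $\xi_k\to\xi$, and nearest points $z_k\in K$ to $G(x_k)$, such that

$$
f(x_k)-f(\bar x)+\beta\|G(x_k)-z_k\|\le o(t_k^2).
$$

Take the multiplier $y$ associated with $\xi$. Then

$$
L(x_k,y)-L(\bar x,y)-\langle y,z_k-\bar z\rangle+(\beta-\|y\|)\|G(x_k)-z_k\|\le o(t_k^2).
$$

The difference of Lagrangians is $O(t_k^2)$. Since $\|z_k-\bar z\|=O(t_k)$, we also have $\langle y,z_k-\bar z\rangle\le O(t_k^2)$. Hence $\|G(x_k)-z_k\|=O(t_k^2)$, and so $(z_k-\bar z)/t_k\to G'(\bar x)\xi$. Dropping the last term on the left and dividing by $t_k^2/2$, we contradict (1.2). □

The following smooth filtrations are explicit.

*Equalities and inequalities.* For $K=\{0\}\times\mathbf R^s_-$, let $K_j$ consist of the points of $K$ with at most $j$ nonzero entries. The mapping $\pi_j$ projects onto $K$ and keeps the $j$ entries of largest modulus. Thus Theorem 3.4 covers the setting of [15], with the dual starting point replaced by a bound on the norm of the multiplier.

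*Semidefinite and rank constraints.* For the positive semidefinite cone, let $K_j$ consist of its matrices of rank at most $j$. The mapping $\pi_j$ keeps the positive parts of the $j$ largest eigenvalues. It is analytic near $S_j$, where these eigenvalues are separated from the others. Here $T(Z)^\perp=\{Y:YZ=0\}$. Rectangular matrices of bounded rank are treated in the same way, by truncating singular values.

*Complementarity constraints.* For $K=\{(X,Y):X\succeq0,\ Y\succeq0,\ XY=0\}$, define $K_j$ by $\operatorname{rank}X+\operatorname{rank}Y\le j$. Truncate $X-Y$ to its $j$ eigenvalues of largest modulus, and let $\pi_j(X,Y)$ consist of the positive and negative parts of the result. Near $S_j$, the retained positive, retained negative, and discarded eigenvalues form three separated groups, so $\pi_j$ is analytic there. Diagonal matrices give ordinary complementarity constraints.

*Products.* Filter $K\times K'$ by the unions of the sets $K_i\times K'_{i'}$ with $i+i'=j$. Among the corresponding mappings $(\pi_i,\pi'_{i'})$, use one that moves the given point least. This choice is locally constant near each point of the $j$th stratum.

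**Corollary 4.2.** *Let $K$ be the positive semidefinite cone, and let $f''$ and $G''$ be Lipschitz near $\bar x$. Suppose that a multiplier $y$ satisfies*

$$
\langle\nabla^2_{xx}L(\bar x,y)\xi,\xi\rangle-2\langle y,W\bar z^\dagger W\rangle>0,\qquad W=G'(\bar x)\xi,
$$

*for all critical $\xi\ne0$. Then Algorithm 3.1, with the rank filtration and any $\beta>\|y\|$, converges locally and Q-quadratically to $\bar x$.*

*Proof.* In a suitable orthonormal basis, $\bar z=\operatorname{diag}(D,0)$ with $D\succ0$, and $y=\operatorname{diag}(0,y_{22})$ with $y_{22}\preceq0$. Let $\bar z+tW'\succeq0$, with $t>0$ small and $W'$ near $W$. The Schur complement gives

$$
W'_{22}/t\succeq W'_{21}(D+tW'_{11})^{-1}W'_{12}.
$$

Hence $\omega_y(W)\ge-2\langle y,W\bar z^\dagger W\rangle$, so (1.2) holds. Apply Proposition 4.1 and Theorem 3.4. □

*Example 4.1.* The following is a variant of [6, Example 4.54]:

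$$
\text{minimize } x_1+x_1^2+x_2^2\quad\text{subject to } G(x)=\begin{pmatrix}x_1&x_2^2\\x_2^2&x_2\end{pmatrix}\succeq0.
$$

At $\bar x=0$ the only multiplier is $\bar y=-\operatorname{diag}(1,0)$. The Hessian of the Lagrangian is $2E$, so SOSC holds. For $t>0$ and $s=\sqrt{2t}$, take

$$
x=(2t^2,t),\qquad z=t\begin{pmatrix}s^2&s\\s&1\end{pmatrix},\qquad y=-\begin{pmatrix}1&-s\\-s&s^2\end{pmatrix}.
$$

Then $y$ is normal to $K$ at $z$, and $y\to\bar y$ as $t\downarrow0$. Both $\nabla_xL(x,y)$ and $G(x)-z$ are $O(t^{3/2})$, while $\|x\|\ge t$. So the Lipschitzian error bound fails, even for the primal variables. Near $\bar x$, Algorithm 3.1 finds $j=0$ and $r=2$. It then becomes the Gauss–Newton method for $G(x)=0$, a system whose Jacobian at $\bar x$ is injective.

## 5. Arbitrary closed sets

Without tameness, order $3/2$ is still attainable by minimizing a second-order model. This is a known type of estimate [1, 13], which we need with explicit constants.

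Fix positive $\alpha,\beta,\Lambda,R$ with $3(1+\beta)\Lambda R\le\alpha$. Let $\mathcal P$ be the class of triples $(f,G,\bar x)$ with $G(\bar x)\in K$ such that, on the ball $\|x-\bar x\|\le2R$:

- inequality (1.3) holds;
- the norms of $G,f',G',f'',G''$ are at most $\Lambda$;
- $f''$ and $G''$ are $\Lambda$-Lipschitz.

Let $f_x$ and $G_x$ be the second-order Taylor polynomials at $x$, and let $w(x)$ be any global solution of

$$
\min_{\|w-x\|\le R}\ f_x(w)+\beta\operatorname{dist}(G_x(w),K). \tag{5.1}
$$

**Proposition 5.1.** *If $K$ is closed, $(f,G,\bar x)\in\mathcal P$, and $\|x-\bar x\|\le R$, then*

$$
\|w(x)-\bar x\|^2\le\frac{2(1+\beta)\Lambda}{\alpha}\|x-\bar x\|^3.
$$

*Proof.* Put $c=(1+\beta)\Lambda/6$, $e=\|x-\bar x\|$, and $e_+=\|w(x)-\bar x\|\le2R$. The objective of (5.1) differs from the penalty function in (1.3) by at most $c\|w-x\|^3$. Comparing $w(x)$ with $\bar x$ gives

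$$
\alpha e_+^2\le c(e+e_+)^3+ce^3\le5ce^3+4ce_+^3.
$$

Since $4ce_+\le\alpha/2$, the assertion follows. □

This order cannot be improved, even for one fixed convex set. By a *deterministic second-order method* we mean any rule that computes $x^{k+1}$ from its starting data and the values of $G,G',G''$ at $x^0,\dots,x^k$. The rule may know $K$ and $f$ completely. The starting data consist of $x^0$ and any further parameters, such as a dual estimate. A run that stops is regarded as repeating its last point.

**Theorem 5.2.** *There exist a closed convex set $K\subset\mathbf R^3$, a quadratic function $f$ on $\mathbf R^2$, and a family of mappings $G_a$ with Lipschitz second derivatives, with the following properties.*

(a) *Each problem (1.1) with $G=G_a$ has a local solution $\bar x_a$ at which Robinson's constraint qualification holds, and SOSC holds with a multiplier of norm less than $2$.*

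(b) *For every deterministic second-order method and every countable set of starting data, there is an index $a$ such that each of the corresponding runs on this problem satisfies*

$$
\|x^k-\bar x_a\|\ge\exp\big(-C(3/2)^k\big)\quad\text{for all } k,
$$

*with $C$ depending on the run.*

The starting data in (b) may be dense, so restricting the method to a smaller neighborhood of the solution does not help.

*Proof.* Set $d_0=1$ and, for $k\ge1$,

$$
h_k=\frac{d_{k-1}^3}{k},\qquad \mu_k=\frac{2^{-k}}{(k+1)!},\qquad d_k=\frac{\sqrt{\mu_kh_k}}{8k}.
$$

Then $4kd_k\le d_{k-1}/2$. Also $\ln(1/d_k)=\frac32\ln(1/d_{k-1})+O(k\ln(k+1))$, and therefore

$$
\ln(1/d_k)=O((3/2)^k). \tag{5.2}
$$

The index $a$ ranges over sequences with $a_k\in\{0,\dots,k\}$. Put

$$
t_{a,k}=3\sum_{i\le k}a_id_i,\qquad v_{a,k}=\sum_{i\le k}a_ih_i,\qquad I_{a,k}=[t_{a,k}-d_k,\ t_{a,k}+d_k],
$$

and let $t_a$ and $v_a$ be the limits of $t_{a,k}$ and $v_{a,k}$. For fixed $a_1,\dots,a_{k-1}$, the $k+1$ possible intervals $I_{a,k}$ are disjoint and lie in the middle half of $I_{a,k-1}$. In particular, $|t_a|\le1$. Furthermore,

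$$
0\le v_a-v_{a,k}\le\sum_{i\ge k}d_i^3\le h_k/4. \tag{5.3}
$$

*The set $K$.* Let $V_k$ consist of the numbers $v_{a,k-1}+(i+\frac12)h_k$, over all $a$ and $0\le i<k$. It has at most $(k+1)!$ elements. Define

$$
\varphi(v)=\sum_k\mu_k\sum_{c\in V_k}|v-c|,\qquad \eta_a=\sum_k\mu_k\sum_{c\in V_k}\operatorname{sign}(v_a-c).
$$

Then $|\eta_a|\le1$. Suppose that $a$ and $b$ first differ at position $k$. By (5.3), some $c\in V_k$ lies strictly between $v_a$ and $v_b$, with $|v_b-c|\ge h_k/4$. Every summand of $\varphi$ makes a nonnegative contribution to $\varphi(v_b)-\varphi(v_a)-\eta_a(v_b-v_a)$, and this $c$ contributes $2\mu_k|v_b-c|$. Since $|t_b-t_a|\le8kd_k$, we obtain

$$
\varphi(v_b)-\varphi(v_a)-\eta_a(v_b-v_a)\ge\tfrac12\mu_kh_k\ge\tfrac12(t_b-t_a)^2. \tag{5.4}
$$

Let $K$ be the epigraph of the finite convex function

$$
g(t,v)=\sup_a\left\{\varphi(v_a)+\eta_a(v-v_a)-t_at+\tfrac12t_a^2\right\}.
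$$

By (5.4), the supremum at $(t_b,v_b)$ is attained for $a=b$. Thus $(-t_a,\eta_a)\in\partial g(t_a,v_a)$ for every $a$.

*The problems.* Fix a $C^\infty$ function $\chi$ that has compact support in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Put

$$
\psi_a(t)=\sum_{k\ge1}a_kh_k\,\chi\!\left(\frac{t-t_{a,k-1}}{d_{k-1}}\right).
$$

Since $a_kh_k\le d_{k-1}^3$, the series converges in $C^2$. The third derivatives of its terms are bounded by $\max|\chi'''|$ and are nonzero on disjoint sets. Hence $\psi_a''$ is Lipschitz. Also $\psi_a(t_a)=v_a$ and $\psi_a'(t_a)=\psi_a''(t_a)=0$. For $x=(t,s)$, define

$$
f(x)=\tfrac12t^2+s,\qquad G_a(x)=(t,\psi_a(t),s),\qquad \bar x_a=(t_a,g(t_a,v_a)).
$$

The vector $(-t_a,\eta_a,-1)$ is a multiplier at $\bar x_a$ of norm at most $\sqrt3$. The Hessian of the Lagrangian is $\operatorname{diag}(1,0)$. A nonzero critical direction satisfies $t_a\xi_1+\xi_2=0$, so $\xi_1\ne0$ and SOSC holds. The vector $G_a'(\bar x_a)(0,1)=(0,0,1)$ points into the interior of $K$, which gives Robinson's condition. This proves (a).

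*The choice of $a$.* We use a resisting oracle in the sense of [22]. Number the runs by $i\ge1$, and denote their iterates by $x^{i,\nu}$, $\nu\ge0$.

Suppose that $a_1,\dots,a_{k-1}$ have been chosen and determine the evaluations at all points $x^{i,\nu}$ with $i+\nu<k$. They then determine the $k$ points with $i+\nu=k$. Among the $k+1$ values of $a_k$, choose one for which $I_{a,k}$ contains none of the first coordinates of these points. Outside $I_{a,k}$, the function $\psi_a$ equals the sum of its first $k$ terms. So $a_1,\dots,a_k$ determine the new evaluations, and the induction continues.

For the resulting sequence $a$, the point $t_a$ lies in the middle half of every $I_{a,k}$. Hence $\|x^{i,\nu}-\bar x_a\|\ge d_{i+\nu}/2$, and (5.2) gives (b). □

## 6. Nearly degenerate problems

The neighborhood in Theorem 3.4 can be small when $\bar z$ is close to a lower stratum, or when $F'_{\bar\jmath}(\bar x)$ has a small nonzero singular value. For semialgebraic $K$, safeguarding the step by (5.1) removes this dependence.

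**Algorithm 6.1.** *Input:* a smooth filtration of $K$, the numbers $\beta$ and $R$, and a point $x^0$. For $k=0,1,\dots$, do the following.

*Model step.* Compute $w=w(x^k)$ and $s=\|w-x^k\|$. If $s=0$, stop.

*Newton step.* Compute $(j,r)$ from (3.2) with $x=x^k$ and $\theta=\sqrt s$. Compute $d$ from (2.2) with $F=F_j$. If these quantities are well defined and $\|x^k+d-w\|\le s^{4/3}$, set $x^{k+1}=x^k+d$. Otherwise set $x^{k+1}=w$.

Each iteration evaluates the data and their first two derivatives at one point.

**Theorem 6.1.** *Let $K$ and its smooth filtration be semialgebraic. There exist $\varepsilon>0$ and $\gamma\in(0,1)$, depending only on the filtration and on $n,\alpha,\beta,\Lambda,R$, with the following property. For every $(f,G,\bar x)\in\mathcal P$ and every $x^0$ with $\|x^0-\bar x\|\le\varepsilon$, Algorithm 6.1 can stop only at $\bar x$, and its iterates satisfy*

$$
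\|x^k-\bar x\|\le\gamma^{2^k}.
$$

*Proof.* All constants below depend only on the listed quantities. Normalize $\bar x=0$ and $f(0)=0$. Let $e>0$ and $e_+$ be the errors before and after an iteration. By Proposition 5.1, $\|w\|\le Ce^{3/2}$. So we can choose $\varepsilon<1/2$ such that $e\le\varepsilon$ implies

$$
e/2\le s\le2e,\qquad e_+\le e^{5/4}, \tag{6.1}
$$

and such that any Newton point with $\|x^k+d\|\le e^{3/2}$ is accepted.

*Step 1: types of problems.* Let $\mathcal J$ be the set of pairs $(\hat f,\hat G)$ of polynomials of degree at most two with the following properties: $\hat f(0)=0$ and $\hat G(0)\in K$; their values and derivatives at $0$ are bounded by $\Lambda$; and (1.3) holds with $\alpha/2$ on the ball of radius $2R$. This set is compact and semialgebraic. By the restriction on $R$, it contains the Taylor pair $\tau^*$ of $(f,G)$ at $0$.

Each $\tau\in\mathcal J$ has a type $(\bar\jmath,\bar r)$, as in section 3.2. Number the types $1,\dots,N$ lexicographically. Let $\mathcal J_i$ consist of the pairs of type at most $i$, with $\mathcal J_0=\emptyset$. These sets are semialgebraic. They are closed, because the sets $K_j$ are closed and the rank is lower semicontinuous when the stratum is fixed. Put

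$$
\rho_i=\min\{1/2,\ \operatorname{dist}(\tau^*,\mathcal J_i)\},\qquad\text{so that}\quad \tfrac12=\rho_0\ge\dots\ge\rho_N=0.
$$

For $\tau$ of the $i$th type $(j,r)$, let $\kappa(\tau)$ be the infimum of the numbers $\kappa\ge2$ such that:

- $\operatorname{dist}(\hat G(0),K_{j-1})\ge1/\kappa$;
- the nonzero singular values of $(\hat G-\pi_j\circ\hat G)'(0)$ are at least $1/\kappa$;
- on the open ball of radius $1/\kappa$ about $\hat G(0)$, the mapping $\pi_j$ is $C^3$ and its first three derivatives are bounded by $\kappa$.

The function $\kappa$ is semialgebraic and locally bounded on $\mathcal J_i\setminus\mathcal J_{i-1}$. Its supremum over the compact set $\{\tau\in\mathcal J_i:\operatorname{dist}(\tau,\mathcal J_{i-1})\ge\rho/2\}$, taken as $2$ if the set is empty, is thus a finite, monotone, semialgebraic function of $\rho\in(0,\frac12]$. Semialgebraic functions of one variable grow at most polynomially. So this supremum is less than $\rho^{-p_0}$ for some constant $p_0$.

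*Step 2: a quadratic estimate.* We claim that there is a constant $p_1\ge1$ such that, with $\rho=\rho_{i-1}$,

$$
\rho_i\le e^3\ \text{ and }\ e\le\rho^{2p_1}\quad\Longrightarrow\quad e_+\le\rho^{-p_1}e^2. \tag{6.2}
$$

Take $\tau\in\mathcal J_i$ with $\|\tau-\tau^*\|\le e^3$. Its distance to $\mathcal J_{i-1}$ is at least $\rho-e^3\ge\rho/2$. Hence it has the $i$th type $(j,r)$, and $\kappa(\tau)<\rho^{-p_0}$. With $\chi$ as in section 5, define

$$
(f^\circ,G^\circ)(x)=(f,G)(x)+\chi(\|x\|/e)\,(\tau-\tau^*)(x).
$$

The derivatives of the added term up to order three are bounded by a constant. The new data agree with $(f,G)$ near $x^k$, so they produce the same Newton step for the given $\theta$. Their Taylor pair at $0$ is $\tau$, so they satisfy (1.3) near $0$ with $\alpha/4$.

By the chain rule, Proposition 2.1(b) applies to $f^\circ$ and $G^\circ-\pi_j\circ G^\circ$, with $M$ a fixed power of $1/\rho$. After enlarging this power, the quantities in (3.2) that vanish at $0$ are at most $Me$ at $x^k$. The $r$ largest singular values, and the norms $\|F_{j'}(x^k)\|$ for $j'<j$, are at least $1/M-Me$.

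By (6.1), $\sqrt{e/2}\le\theta\le\sqrt{2e}$. For large $p_1$, rule (3.2) therefore selects $(j,r)$, and Proposition 2.1(b) gives

$$
\|x^k+d\|\le\rho^{-p_1}e^2\le e^{3/2}.
$$

This point is accepted, which proves (6.2).

*Step 3: the rate.* As long as $x^k\ne0$, put $\ell_k=-\ln\|x^k\|$. Let $b_i=-\ln\rho_i$, and assign $k$ to the unique $i$ with $b_{i-1}<3\ell_k\le b_i$. By (6.1), $\ell_{k+1}\ge\frac54\ell_k$. So the $\nu$th index assigned to $i$, counting from $\nu=0$, satisfies $\ell_k>(5/4)^\nu b_{i-1}/3$.

Let $\nu_0=\lceil\log_{5/4}(6p_1)\rceil$. For $\nu\ge\nu_0$, estimate (6.2) applies and gives $\ell_{k+1}\ge2\ell_k-p_1b_{i-1}$. Consequently

$$
\frac{\ell_{k+1}}{2\ell_k}\ge
\begin{cases}
5/8,&\nu<\nu_0,\\[2pt]
1-\frac14(4/5)^{\nu-\nu_0},&\nu\ge\nu_0.
\end{cases}
$$

The product of these lower bounds over all $\nu\ge0$ and all $N$ types is a constant $c>0$. Hence $\ell_k\ge c\,2^k\ell_0\ge c\,2^k\ln2$, and we may take $\gamma=2^{-c}$. □

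## 7. Comparisons with other approaches

For equality and inequality constraints, fast convergence under SOSC alone was proved in [15, 25] by identification and in [11] for stabilized SQP. Wu, Wang, and Hu [26] obtained a primal Q-quadratic rate. Hang and Sarabi [14] extended the result of [11] to convex piecewise linear-quadratic composite problems. All these settings are polyhedral in nature. Theorem 3.4 keeps the overall plan of [15], which is to identify the local structure and then solve well-conditioned linear problems. Its contribution is that the quadratic rate holds for every closed tame set. For equality constraints, [16, 26] also cover noncritical multipliers at stationary points that are not minimizers, a case outside (1.3).

For nonpolyhedral sets, Newton steps on an active manifold go back at least to Overton [23]. The method of Bareilles, Iutzeler, and Malick [3] identifies such a manifold under transversality and a condition of strict complementarity type. The SQP analysis of [21] supplements SOSC with uniqueness and calmness of the multipliers. The work closest to Corollary 4.2 is that of Bao, Ding, Feng, and Li [2]. They also stratify the semidefinite problem, and they obtain quadratic convergence under SOSC together with the strict Robinson constraint qualification. Corollary 4.2 needs only SOSC. On the other hand, their algorithm comes with a globalization, while ours is local.

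General Newton frameworks for degenerate solutions derive the rate from an error bound. The bound is Lipschitzian in [12]. In [18] it may be Hölderian with exponent above $1/2$, but the quadratic rate requires exponent $1$, which is unavailable in Example 4.1. In our analysis the error bound serves only for identification, so its exponent does not affect the rate. Theorem 5.2 shows that convexity of $K$ cannot replace tameness, even under Robinson's condition.

The generality has a cost. Unlike the method of [15], Algorithm 3.1 computes a singular-value decomposition at every iteration. It also uses the individual Hessians of the constraints, and (2.2) can have on the order of $mn$ rows. The filtrations of section 4 require only sorting or matrix decompositions, but a filtration of a general tame set may be hard to compute. Finally, (5.1) is a global optimization problem, so Theorem 6.1 bounds the number of evaluations and not the arithmetic work.
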